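\documentclass[aps,prl,twocolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Uct}{U_{\rm ct}}

\begin{document}

\title{Contractive Unitary Shadows as Random GHZ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadow tomography estimates many observables from one set of randomized measurements. Wu \textit{et al.} showed that a fixed \textit{contractive unitary}, placed between two random single-qubit layers, lowers the cost of a size-$k$ Pauli string from $\sim 2^k$ to $\sim 2\times1.8^k$. Existing derivations follow the string through the circuit and sum over its final size. Here we give a simpler proof, which needs no operator size distribution. Each shot turns out to be a GHZ measurement on a random set of $t$ qubits, with the other qubits measured individually. Such a shot reads $2^{t-1}$ of the $3^k$ size-$k$ strings, up to an error of at most one, and the mean of $2^t$ is $(5/3)^k$. This gives both the base and the prefactor. The same count gives the exact shadow norm of every Pauli string.
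\end{abstract}

\maketitle

Quantum devices now prepare states that are far too large to reconstruct, and randomized measurements have become a standard way to extract their properties \cite{Elben}. In classical shadow tomography \cite{HKP}, the number of shots needed depends strongly on the measurement circuit. For a Pauli string on $k$ qubits it scales as $3^k$ with random single-qubit gates and as $2^k$ with a random $k$-qubit Clifford gate. Wu, Wang, Yao, Zhai, You, and Zhang found a deterministic gate that brings it down to $1.8^k$ \cite{Wu}.

Their protocol applies $U=R_2\Uct R_1$ to a $k$-qubit state $\rho$ and measures in the computational basis. Here $R_1$ and $R_2$ are layers of independent, uniformly random single-qubit Clifford gates, and the contractive unitary is the Clifford gate
\begin{equation}
\Uct=\prod_{j<l}\exp\Big(i\frac{\pi}{4}Z_jZ_l\Big).
\end{equation}
An outcome $\mathbf z$ gives the snapshot $\sigma=U^\dagger|\mathbf z\rangle\langle\mathbf z|U$. Its mean is $\mathcal M(\rho)=\E\,U^\dagger\,{\rm diag}(U\rho U^\dagger)\,U$, so $o={\rm tr}[O\mathcal M^{-1}(\sigma)]$ is an unbiased estimate of $\langle O\rangle$. The shadow norm $\Vert O\Vert^2=\max_\rho\E\,o^2$ bounds its variance and thus sets the sample complexity.

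For a Pauli string $O$, the shadow norm is known to be an inverse probability \cite{Bertoni,Ippoliti,Nie}, for the following reason. Up to a sign, $UOU^\dagger$ is a Pauli string, so it is either diagonal or has zero diagonal. In the first case we say that $U$ \textit{hits} $O$. If $w(O)$ is the probability of a hit, then $\mathcal M(O)=w(O)O$. Hence $o=\langle\mathbf z|UOU^\dagger|\mathbf z\rangle/w(O)$, which is $\pm1/w(O)$ on a hit and zero otherwise. For every state,
\begin{equation}\label{eq:norm}
\Vert O\Vert^2=\E\,o^2=1/w(O).
\end{equation}

The main theorem of Ref.~\cite{Wu} evaluates $w$. \textit{If $O$ has $m$ non-identity factors and $q=k-m$ identities, then}
\begin{equation}\label{eq:main}
w(O)=\frac{3^m+(-1)^m+3^{-q}\,(5^m-1)}{2\times 9^m}.
\end{equation}
\textit{In particular, $\Vert O\Vert^2\sim2\times1.8^k$ for size-$k$ strings, and $\Vert O\Vert^2\sim2\,(5/3)^q\,1.8^k$ for any fixed $q$.} All these weights are positive, so $\mathcal M$ is indeed invertible.

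The original proof starts from the relation between shadow norms and operator size \cite{ILRK}. It tabulates the action of a two-qubit gate, propagates a general string through all the gates, finds the distribution of the final size, and evaluates two weighted binomial sums of fixed parity. Nie, Zhang, Wu, and Chen, who determine the best Clifford gate for this architecture, shorten the propagation by using the local equivalence of $\Uct$ with $\exp(i\pi Z^{\otimes k}/4)$. They then sum over the same output sizes \cite{Nie}. In this work we prove Eq.~\eqref{eq:main} from the other end of the circuit. We fix the last layer and list the strings that the shot measures. Only single-qubit operators have to pass through $\Uct$, and the weighted sums are replaced by counting the odd subsets of a set.

The list is that of a Greenberger-Horne-Zeilinger (GHZ) measurement on a random subset of qubits, and several ingredients are familiar from that setting. Ippoliti computed the shadow norm of GHZ measurements on a whole block and explained it by counting stabilizers of full support \cite{Ippoliti}. We borrow that method of counting. Faro{\ss} \textit{et al.} introduced shadows from GHZ measurements on random subsets and found their channel eigenvalues \cite{Faross}, of which Eq.~\eqref{eq:count} below is a version summed over a support. Our calculation also mirrors two standard facts about graph states: a $Z$ measurement deletes a vertex, and a complete graph gives a GHZ state \cite{Hein}. What is new, to our knowledge, is that the contractive protocol is such a measurement, and the resulting proof of Eq.~\eqref{eq:main}. None of these earlier results is assumed.

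\textbf{Strings Measured in One Shot.} In this section Pauli strings are taken up to a phase, and a set in a subscript denotes a product, as in $Z_T=\prod_{j\in T}Z_j$. The last layer chooses a readout axis $B_j=R_2^\dagger Z_jR_2\in\{X_j,Y_j,Z_j\}$ for each qubit. Let
\[
T=\{j:B_j\neq Z_j\},\qquad t=|T|.
\]
Each qubit belongs to $T$ independently with probability $2/3$.

The diagonal strings are the products of the $Z_j$. Therefore $U$ hits $O$ exactly when $R_1OR_1^\dagger$ lies in the group $G$ formed by the $2^k$ products of the operators $g_j=\Uct^\dagger B_j\Uct$. Let $A$ be the support of $O$. The string $R_1OR_1^\dagger$ is independent of $G$ and uniform over the $3^m$ strings with support $A$, so
\begin{equation}\label{eq:wn}
w(O)=3^{-m}\,\E\,n_A,
\end{equation}
where $n_A$ is the number of elements of $G$ with support $A$.

For $j\notin T$ we have $g_j=Z_j$, because $\Uct$ is diagonal. For $j\in T$, the axis $B_j$ anticommutes with each $Z_jZ_l$, $l\neq j$, so
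\[
g_j=B_j\prod_{l\neq j}e^{i\pi Z_jZ_l/2}=B_j\prod_{l\neq j}iZ_jZ_l .
\]
This string has $X$ or $Y$ on site $j$ and $Z$ on every other site. Multiplying it by the generators $Z_l$ with $l\notin T$ leaves $C_jZ_T$, for some $C_j\in\{X_j,Y_j\}$. The $2^k$ elements of $G$ are thus
\begin{equation}\label{eq:list}
Z_K\,C_J\,(Z_T)^{|J|},\qquad J\subseteq T,\quad K\cap T=\emptyset .
\end{equation}
The support of this element is $K\cup J$ if $|J|$ is even and $K\cup T$ if $|J|$ is odd. To obtain the support $A$ we must take $K=A\setminus T$, together with one of the following:
\begin{enumerate}[{1)}]
\item $J=A\cap T$, provided this set has even size;
\item any $J$ of odd size, provided $T\subseteq A$. There are $2^{t-1}$ such sets if $t>0$, and none if $t=0$.
\end{enumerate}

The scaling law can now be read off. For a size-$k$ string, $T\subseteq A$ always holds, so $2^{t-1}\le n_A\le2^{t-1}+1$, including when $t=0$. Independence gives $\E\,2^t=(\frac13+\frac23\cdot2)^k=(5/3)^k$. By Eq.~\eqref{eq:wn},
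\begin{equation}\label{eq:bound}
\frac12\Big(\frac59\Big)^k\le w(O)\le\frac12\Big(\frac59\Big)^k+\frac1{3^k}.
\end{equation}
Thus $\Vert O\Vert^2\le2\times1.8^k$ for every $k$, with asymptotic equality.

The exact value, for any support, takes one more step. With $s=|A\cap T|$ and $0^0=1$, points 1) and 2) say that
\begin{equation}\label{eq:count}
n_A=\frac{1^s+(-1)^s}{2}+\mathbf 1_{T\subseteq A}\,\frac{2^s-0^s}{2}.
\end{equation}
The event $T\subseteq A$ involves only the $q$ sites outside $A$, so it has probability $3^{-q}$ and is independent of $s$. Also $\E\,x^s=(1+2x)^m/3^m$. The map $x\mapsto1+2x$ sends the four bases $1,-1,2,0$ to $3,-1,5,1$, and Eq.~\eqref{eq:wn} becomes Eq.~\eqref{eq:main}. This completes the proof.

\textbf{Illustrations.} Table~\ref{tab} shows the count for $k=3$. It gives $\E\,n_A=(1+6+12\cdot3+8\cdot4)/27=75/27$ and hence $w=75/729$, in agreement with Eq.~\eqref{eq:main}.

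\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|l|}
\hline
$t$ & Probability & Axes & Size-3 strings in $G$\\
\hline
0 & $1/27$ & $ZZZ$ & $ZZZ$\\
1 & $6/27$ & $XZZ$ & $XZZ$\\
2 & $12/27$ & $XXZ$ & $XZZ,\ ZXZ,\ YYZ$\\
3 & $8/27$ & $XXX$ & $XZZ,\ ZXZ,\ ZZX,\ XXX$\\
\hline
\end{tabular}
\caption{The distribution of $t$ for $k=3$, with the strings measured for one choice of readout axes at each $t$. The number of strings depends only on $t$.}
\label{tab}
\end{table}

To recognize the GHZ measurement in Eq.~\eqref{eq:list}, suppose $t>0$. The elements with $K=\emptyset$ are generated by the pairs $C_jC_l$ and by one string $C_{j_0}Z_T$, whose factor on each site $j\in T$ anticommutes with $C_j$. After a relabeling of the axes on each site, these are the GHZ stabilizers $Z_jZ_l$ and $X_T$. This explains the number $1.8$. A qubit measured alone contributes a factor $1/3$ to the hit probability, and a qubit in a large GHZ block contributes $2/3$ \cite{Ippoliti}. The last layer assigns these two roles with probabilities $1/3$ and $2/3$, and
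\[
\frac13\cdot\frac13+\frac23\cdot\frac23=\frac1{1.8}.
\]

\textbf{Extension to Unknown Locations.} Suppose that $O$ is supported on $k$ consecutive sites at an unknown position on a ring of $N=n_0k$ qubits, with $n_0\ge2$. The sliding trick of Ref.~\cite{Wu} cuts the ring into blocks of length $k$ at a uniformly random offset and runs the protocol independently in each block. The circuit is still Clifford, so Eq.~\eqref{eq:norm} applies. With probability $1/k$ the string fills one block, and Eq.~\eqref{eq:bound} gives $\Vert O\Vert^2\le2k\times1.8^k$. The Supplementary Material deduces from Eq.~\eqref{eq:main} the sharp form $\Vert O\Vert^2\sim(32/19)\,k\times1.8^k$ found in Ref.~\cite{Wu}, and treats other ring lengths.

\textbf{Summary and Outlook.} The exact shadow norm of the contractive protocol follows from conjugating one readout axis, counting the odd subsets of a set, and averaging over independent sites. The argument uses no two-qubit table, no equivalent form of $\Uct$, no size distribution, and no weighted binomial sums of fixed parity. Strings containing identities are covered by the same count.

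The probability $2/3$ entered only in the final average. If the last layer is biased so that each qubit joins $T$ independently with probability $p$, then Eq.~\eqref{eq:count} is unchanged, $\E\,x^s=(1-p+px)^m$, and $T\subseteq A$ has probability $(1-p)^q$. For fixed $q$ and $0<p<1$ this gives
\[
\Vert O\Vert^2\sim\frac{2}{(1-p)^q}\Big(\frac{3}{1+p}\Big)^m .
\]
The base moves from the single-qubit value $3$, through $1.8$ at $p=2/3$, toward the GHZ value $3/2$, while the prefactor for identities grows. This is consistent with the optimality of the base $1.8$ among Clifford gates \cite{Nie}, which assumes a uniform last layer. It would be useful to know the best bias in the presence of gate noise.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\section{Sharp Constant for the Sliding Trick}

This section is an application of Eq.~\eqref{eq:main} and plays no part in its proof. Let $w_a$ be the value of Eq.~\eqref{eq:main} at $m=a$ and $q=k-a$, so that $w_0=1$. The random offset cuts $O$ into pieces of sizes $a$ and $k-a$ lying in different blocks, with $a$ uniform in $\{1,\dots,k\}$. The string is hit when both pieces are, so
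\[
w(O)=\frac1k\sum_{a=1}^k w_aw_{k-a},\qquad
3^aw_a=e_a+f_a,\qquad
e_a=\frac{1+(-1/3)^a}{2},\qquad
f_a=\frac{5^a-1}{2\times3^k}.
\]
The products $e_ae_{k-a}$ and $f_af_{k-a}$ lie in $[0,1]$, and $f_{k-b}=\frac12(5/3)^k\,5^{-b}+O(1)$ uniformly in $b$. Only the cross terms matter, and they give
\[
k\,3^k\,w(O)=\frac12\Big(\frac53\Big)^k
\Bigg[\sum_{b=0}^{k-1}\frac{e_b}{5^b}+\sum_{b=1}^{k}\frac{e_b}{5^b}\Bigg]+O(k).
\]
Since $e_0=1$ and $\sum_{b\ge0}e_b5^{-b}=\frac12\big(\frac54+\frac{15}{16}\big)=\frac{35}{32}$, the bracket tends to $\frac{19}{16}$. Therefore $\Vert O\Vert^2\sim(32/19)\,k\times1.8^k$.

If instead $N=n_0k+r$ with $n_0\ge1$ and $0<r<k$, we follow Ref.~\cite{Wu} in adding one block of length $r$ and shifting the partition uniformly over all $N$ positions. The string fills a block for $n_0$ of these shifts. Equation~\eqref{eq:bound} then gives $\Vert O\Vert^2\le2(N/n_0)\,1.8^k<4k\times1.8^k$.

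\end{document}
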